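# THE CRITICAL MOMENT FOR LAST PASSAGE TIMES OF THE OJA MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many moments the last passage time $\tau_\epsilon$ of the Oja median needs. We consider the class of distributions on $\mathbb R^d$, $d\ge2$, that are half-space symmetric and have a density bounded below near the centre. In this class $\tau_\epsilon$ is almost surely finite as soon as there is a moment of order
$$\alpha_d=\frac{2^d-2}{3\cdot 2^{d-1}-2},$$
and no smaller order suffices for the whole class. The critical orders are $1/2,\ 3/5,\ 7/11,\dots$ and increase to $2/3$. For each order between $\alpha_d$ and $1$ we find the best power rate of convergence valid throughout the class. A finite mean makes $\epsilon^2\tau_\epsilon$ uniformly integrable. With a continuity condition on the projections, it also gives the Brownian limit law and convergence of the expectation.

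2020 *Mathematics subject classification*: primary 62H12; secondary 60F15, 62G20, 62G35.
*Keywords and phrases*: Oja median, last passage time, minimum contrast estimators, infinite mean, strong consistency.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$, $d\ge2$, with common distribution $F$. Put $q(\theta,x_1,\dots,x_d)=|\det(x_1-\theta,\dots,x_d-\theta)|$ and
$$Q_n(\theta)=\sum_{1\le i_1<\dots<i_d\le n}q(\theta,X_{i_1},\dots,X_{i_d}).$$
A minimiser $\theta_n$ of $Q_n$ is an *Oja median* of the sample (Oja [12]). It is an affine equivariant minimum contrast estimator with a convex kernel of order $d$. Its *last passage time*, relative to a target $\theta_0$, is
$$\tau_\epsilon=\sup\{n\ge1:|\theta_n-\theta_0|>\epsilon\},\qquad \sup\emptyset=0 .$$

Stute [16] studied last passage times of smooth $M$-estimators with bounded scores. General limit theorems were given by Hjort and Fenstad [9] and Grønneberg and Hjort [8]. Bose and Chatterjee [2] treated minimisers of convex $U$-statistic criteria, with the Oja median as their first example, and obtained the limit law of $\epsilon^2\tau_\epsilon$ and the limit of its mean. For the Oja median their conditions require $E|X|^r<\infty$ for some $r>2$. They describe the extra moments as the price of giving up smoothness and boundedness.

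It is natural to ask how much of this price is real. The robustness literature points in two directions. The influence function of the Oja median is bounded (see Fischer *et al.* [6]), yet two observations can break it down in the plane (Niinimaa, Oja and Tableman [11]). Its asymptotic normality was studied by Oja and Niinimaa [13], Arcones, Chen and Giné [1] and Shen [15], and is stated in [6, Theorem 4] under conditions that include a finite mean. More recent work concerns related simplex estimators (Dürre and Paindaveine [5]), constrained estimators (Brunel [3]) and recursive ones (Godichon-Baggioni and Sallé [7]).

As far as we know, all existing convergence results for $\theta_n$ need at least a finite mean. Without it the population criterion $Eq(\theta,X_1,\dots,X_d)$ is infinite, and the usual theory has no starting point. But $\theta_n$ is still defined, and a symmetric distribution still has a centre to be estimated.

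We answer the question for half-space symmetric distributions with a density bounded below near the centre. A first moment is enough for $\tau_\epsilon$ to have the usual order $\epsilon^{-2}$. Below the first moment the estimator remains strongly consistent, at a slower worst-case rate, down to a critical order $\alpha_d<2/3$. Below that order, $\tau_\epsilon$ can be infinite for every $\epsilon$.

The positive results rest on a deterministic inequality, Theorem 2.1. The main results are Theorems 2.2 and 2.3, and Theorem 2.4 deals with a finite mean. Section 3 contains the proofs.

## 2. Results

The function $Q_n$ is convex, piecewise linear and nonnegative, so it has a minimiser. All our results hold for every measurable choice of $\theta_n$. We use the following conditions.

(I) Every closed half-space that contains $\theta_0$ has probability at least $1/2$.

(II) There are $c_0>0$ and $\rho\in(0,1]$ such that $F$ dominates $c_0$ times Lebesgue measure on the ball of radius $\rho$ about $\theta_0$.

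(III) For some $t_0>0$ and every unit vector $\nu$, the law of $\langle\nu,X-\theta_0\rangle$ has a density $f(\nu,\cdot)$ on $[-t_0,t_0]$, and $f$ is jointly continuous.

Condition (I) is half-space symmetry. It holds if $F$ is centrally symmetric about $\theta_0$. Condition (III) is used only in Theorem 2.4(ii). Define
$$\gamma=1-2^{1-d},\qquad \alpha_d=\frac{2\gamma}{2\gamma+1}=\frac{2^d-2}{3\cdot2^{d-1}-2},\qquad \kappa(r)=\frac12-\gamma\Big(\frac1r-1\Big).\tag{2.1}$$
Thus $\kappa$ increases from $0$ to $1/2$ on $[\alpha_d,1]$.

Let $F_n$ be the empirical distribution. Let $\Delta_n$ be the supremum of $|F_n(A)-F(A)|$ over all balls and half-spaces $A$, open or closed. Put
$$B_n=1+\frac1n\sum_{i\le n}|X_i-\theta_0|,\qquad \tilde B_n=B_n-\frac1n\max_{i\le n}|X_i-\theta_0| .$$

**THEOREM 2.1.** *Assume* (I) *and* (II). *There is a constant $C=C(d,c_0,\rho)$ such that, for every sample,*
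$$\min(1,|\theta_n-\theta_0|)\le C\Delta_nB_n^{1/2}\tilde B_n^{\gamma-1/2}\le C\Delta_nB_n^{\gamma}.\tag{2.2}$$

The quantity $\Delta_n$ is of order $n^{-1/2}$ whatever $F$ may be. Hence $B_n$ can diverge at a polynomial rate without destroying consistency.

**THEOREM 2.2.** *Assume* (I), (II) *and $E|X|^r<\infty$, where $\alpha_d\le r<1$. Then*
$$n^{\kappa(r)}|\theta_n-\theta_0|\to0\quad\text{almost surely}.$$
*In particular, $\tau_\epsilon<\infty$ almost surely for every $\epsilon>0$. If $r>\alpha_d$, then $\epsilon^{1/\kappa(r)}\tau_\epsilon\to0$ almost surely as $\epsilon\to0$.*

None of these exponents can be improved.

**THEOREM 2.3.** *Let $\alpha_d\le r<1$. There is a distribution $F$, centrally symmetric about $\theta_0$, with a $C^\infty$ density that is positive at $\theta_0$, such that $E|X|^s<\infty$ for all $0<s<r$ and*
$$\limsup_{n\to\infty}n^{\kappa(r)}|\theta_n-\theta_0|=\infty\quad\text{almost surely}.$$
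*Moreover, $n^{\kappa(r)}|\theta_n-\theta_0|$ is not bounded in probability. If $r=\alpha_d$, then $\tau_\epsilon=\infty$ almost surely for every $\epsilon>0$. If $r>\alpha_d$, then $\epsilon^{1/\kappa(r)}\tau_\epsilon$ is not bounded in probability as $\epsilon\to0$.*

Now suppose that $E|X|<\infty$. Define the random vector $R$ by
$$\langle R,v\rangle=\det(X_1-\theta_0,\dots,X_{d-1}-\theta_0,v),\qquad v\in\mathbb R^d .$$
Then $E|R|<\infty$. Under (I)–(III) put
$$H=2E\Big[f\Big(\frac R{|R|},0\Big)\frac{RR^T}{|R|}\Big],\qquad \psi(x)=E\big[R\operatorname{sgn}\langle R,x-\theta_0\rangle\big],\qquad \Gamma=H^{-1}E[\psi(X)\psi(X)^T]H^{-1},$$
where the event $R=0$ contributes nothing. The matrix $H$ is positive definite by (II). The function $\psi$ is bounded, and $E\psi(X)=0$ by (I) and (III).

**THEOREM 2.4.** *Assume* (I), (II) *and $E|X|<\infty$.*

(i) *The family $\{\epsilon^2\tau_\epsilon:0<\epsilon<1\}$ is uniformly integrable.*

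(ii) *Assume also* (III), *and let $W$ be a standard Brownian motion in $\mathbb R^d$. As $\epsilon\to0$, $\epsilon^2\tau_\epsilon$ converges in distribution to $\sup_{0\le t\le1}|\Gamma^{1/2}W(t)|^2$, and the expectations converge.*

For the Oja median at these distributions, Theorem 2.4 lowers the moment order in [2, Theorem 2.2] from $r>2$ to $r=1$. The theorem of [2] does not assume symmetry. Combining the last three theorems gives the answer to our question.

**COROLLARY 2.1.** *Let $r>0$, and consider the class of all $F$ that satisfy* (I), (II) *and $E|X|^r<\infty$.*

(i) *All the times $\tau_\epsilon$ are almost surely finite for every $F$ in the class if and only if $r\ge\alpha_d$. The least order that works in every dimension is $2/3$.*

(ii) *The family $\epsilon^2\tau_\epsilon$ is bounded in probability as $\epsilon\to0$ for every $F$ in the class if and only if $r\ge1$.*

Sharpness here refers to the class defined by (I) and (II). The density in Theorem 2.3 is smooth, but it is unbounded far from the centre and does not satisfy (III). Smaller classes can behave better, as the remark after the proof of Theorem 2.1 shows.

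## 3. Proofs

We take $\theta_0=0$ throughout. The letters $c$ and $C$ denote positive constants that may change from line to line.

Given $\theta$, write $Y_i=X_i-\theta$. For a set $I$ of indices, $Y_I$ is the exterior product of the $Y_i$, $i\in I$. Its norm $|Y_I|$ is the volume of the parallelepiped spanned by these vectors, and $Y_\emptyset=1$. Sets with $Y_I=0$ are omitted from all sums. The letter $J$ always denotes a set of $d-1$ indices, and $\nu_J$ is a unit vector orthogonal to the $Y_i$, $i\in J$. Either orientation of $\nu_J$ may be used.

Our first lemma is a rearrangement of the familiar expression for the gradient of $Q_n$ in terms of Oja signs and ranks; see [6, Section 2.3].

**LEMMA 3.1.** *Every subgradient of $Q_n$ at $\theta$ has the form $n\sum_J|Y_J|\,s_J\nu_J$, where*
$$2F_n\{x:\langle\nu_J,x-\theta\rangle<0\}-1\ \le\ s_J\ \le\ 2F_n\{x:\langle\nu_J,x-\theta\rangle\le0\}-1 .$$

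**PROOF.** For $|I|=d$, the determinant $L_I(\theta)$ of the $Y_i$, $i\in I$, is affine in $\theta$. A subgradient of $Q_n$ is therefore $\sum_I\sigma_I\nabla L_I$, where $|\sigma_I|\le1$ and $\sigma_I=\operatorname{sgn}L_I$ when $L_I\ne0$.

The number $-\langle\nabla L_I,v\rangle$ is the sum over $i\in I$ of the determinants obtained on replacing $Y_i$ by $v$. With $J=I\setminus\{i\}$, such a determinant is $\pm|Y_J|\langle\nu_J,v\rangle$, and $L_I=\pm|Y_J|\langle\nu_J,Y_i\rangle$ with the same sign. So the pair $(J,i)$ contributes $-\sigma|Y_J|\nu_J$, where $|\sigma|\le1$ and $\sigma=\operatorname{sgn}\langle\nu_J,Y_i\rangle$ unless that inner product vanishes. Summing over $i$ proves the lemma. $\square$

Controlling an estimator by a half-space discrepancy is standard for the Tukey median (Donoho and Gasko [4]). The difficulty here is that the weights $|Y_J|$ may concentrate on hyperplanes almost parallel to the error.

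**PROOF OF THEOREM 2.1.** We may assume that $\theta_n\ne0$. Since $B_n\ge\tilde B_n\ge1$, we may also assume that $\Delta_n$ is smaller than any given constant depending on $d,c_0,\rho$. Put $e=\theta_n/|\theta_n|$ and $\theta=\min(1,|\theta_n|)e$. For $0\le j\le d-1$ define
$$M_j=\frac1{n^j}\sum_{|I|=j}|Y_I|,\qquad V_j=\frac1{n^j}\sum_{|I|=j}|Y_I\wedge e|,\qquad K_j=\frac1{n^j}\sum_{|I|=j}\frac{|Y_I\wedge e|^2}{|Y_I|}.$$
Write $K=K_{d-1}$. We have $M_0=V_0=K_0=1$, and $V_j^2\le K_jM_j$ by the Cauchy–Schwarz inequality.

The function $Q_n$ is nonincreasing along the segment from $0$ to $\theta_n$. So some subgradient at $\theta$ has a nonpositive inner product with $e$. Orient $\nu_J$ so that $\langle\nu_J,e\rangle\ge0$; then $|Y_J|\langle\nu_J,e\rangle=|Y_J\wedge e|$. For $0<t\le1$, conditions (I) and (II) give $F\{\langle\nu_J,x\rangle<t\}\ge1/2+ct$. Hence $s_J\ge2c|\theta|\langle\nu_J,e\rangle-2\Delta_n$ whenever $\langle\nu_J,e\rangle>0$. Lemma 3.1 now yields
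$$|\theta|K\le C\Delta_nV_{d-1}.\tag{3.1}$$

Next we show that
$$K_j\le CK,\qquad 0\le j\le d-1.\tag{3.2}$$
Let $|I|=j\le d-2$. Choose a unit vector $u$ orthogonal to $e$ and to the $Y_i$, $i\in I$. By (II) and the smallness of $\Delta_n$, at least $cn$ of the $X_i$ lie in the ball of radius $\rho/4$ about $\rho u/2$. For these points $\langle u,Y_i\rangle\ge\rho/4$ and $|Y_i|\le2$. Therefore $i\notin I$, and
$$|Y_I\wedge Y_i\wedge e|\ge(\rho/4)|Y_I\wedge e|,\qquad |Y_I\wedge Y_i|\le2|Y_I| .$$
Each set of size $j+1$ arises at most $j+1$ times in this way. So $K_{j+1}\ge cK_j$, which proves (3.2).

Now write $Y_i=a_ie+u_i$ with $u_i\perp e$. For nonempty $I$,
$$Y_I=u_I+\sum_{i\in I}\pm a_i\,e\wedge u_{I\setminus\{i\}} .$$
Also $|u_{I\setminus\{i\}}|=|Y_{I\setminus\{i\}}\wedge e|$, and $|u_I|\le|u_i|\,|u_{I\setminus\{i\}}|$ for each $i\in I$. Thus
$$|Y_I|\le2\sum_{i\in I}|Y_i|\,|Y_{I\setminus\{i\}}\wedge e| .\tag{3.3}$$

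Number the sample so that $|X_1|$ is largest, and let a prime denote a sum restricted to sets that omit the index $1$. Since $|\theta|\le1$, summing (3.3) gives
$$M_j'\le2\tilde B_nV'_{j-1},\qquad M_j\le2B_nV'_{j-1}+2\tilde B_nV_{j-1}.$$
Put $v_j=V_j/K$ and $v_j'=V_j'/K$. By (3.2) and the Cauchy–Schwarz inequality, $v_0=v_0'\le C$ and
$$(v_j')^2\le C\tilde B_nv'_{j-1},\qquad v_j^2\le C\big(B_nv'_{j-1}+\tilde B_nv_{j-1}\big).$$
Induction, using $1\le\tilde B_n\le B_n$, gives
$$v_j'\le C\tilde B_n^{\,1-2^{-j}},\qquad v_j\le CB_n^{1/2}\tilde B_n^{\,1/2-2^{-j}} .$$
Take $j=d-1$ and apply (3.1). $\square$

**REMARK.** Let $\underline B_n=\min_{|u|=1}n^{-1}\sum_i|\langle u,X_i\rangle|$. The vector $u$ used for (3.2) also gives $V_{d-1}\ge c\underline B_nV_{d-2}$, and (3.3) gives $M_{d-1}\le2B_nV_{d-2}$. Since $V_{d-1}/K\le M_{d-1}/V_{d-1}$, we obtain
$$\min(1,|\theta_n|)\le C\Delta_nB_n/\underline B_n .$$
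Suppose that $F$ is spherically symmetric, satisfies (II), and has $P(|X|>x)\sim cx^{-a}$ with $0<a<1$. Then $nB_n=O_P(n^{1/a})$. The $d$ largest observations have norms of exact order $n^{1/a}$ in probability, and independent uniform directions. Hence $B_n/\underline B_n=O_P(1)$, and $\theta_n$ is $\sqrt n$-consistent however small $a$ is.

Balls and half-spaces form a Vapnik–Chervonenkis class. For each $p\ge1$, therefore, $E(\sqrt n\Delta_n)^p$ is bounded by a constant depending only on $p$ and $d$ [17, Theorem 2.14.1]. The sequence $n\Delta_n$ is a submartingale. By Doob's inequality, every moment of
$$D_N=N^{-1/2}\max_{n\le N}n\Delta_n$$
is bounded uniformly in $N$.

Below, $N$ runs through the powers of $2$. Theorem 2.1 implies that
$$\min(1,|\theta_n|)\le CN^{-1/2}D_NB_N^{1/2}\tilde B_N^{\gamma-1/2},\qquad N/2<n\le N.\tag{3.4}$$
Put $Z_i=1+|X_i|$. A superscript $(i)$ means that $X_i$ has been replaced by an independent copy. The pair $(D_N^{(i)},B_N^{(i)})$ is independent of $Z_i$, and
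$$D_N\le1+D_N^{(i)},\qquad \tilde B_N\le B_N^{(i)} .\tag{3.5}$$

**PROOF OF THEOREM 2.2.** Write $\kappa=\kappa(r)$. By (2.1) and (3.4), for $N/2<n\le N$,
$$\big(n^\kappa\min(1,|\theta_n|)\big)^{1/\gamma}\le CT_N,\qquad T_N=D_N^{1/\gamma}N^{-1/r}\sum_{i\le N}Z_i .$$
The function $x\mapsto\min(1,x)$ is subadditive, and $\min(1,ax)\le a\min(1,x)$ for $a\ge1$. So (3.5) and independence give
$$\sum_NE\min(1,T_N)\le C\sum_NN\,E\min(1,Z_1N^{-1/r})\le CEZ_1^r<\infty .$$
For the second inequality, split the sum at $N=Z_1^r$; both parts are geometric because $r<1$. Thus $T_N\to0$ almost surely, and so $n^\kappa|\theta_n|\to0$.

The last assertion follows because $\epsilon\tau_\epsilon^\kappa\le\tau_\epsilon^\kappa|\theta_{\tau_\epsilon}|$ whenever $\tau_\epsilon\ge1$. $\square$

We turn to Theorem 2.3. As in the breakdown result of [11], a few remote observations take control of the estimator. Here there are $d$ of them, and their positions make the recursion in the proof of Theorem 2.1 nearly an equality. They force $\theta_n$ close to the intersection of $d$ almost parallel hyperplanes, each of which halves the sample. A small mass placed between these hyperplanes makes them fluctuate relative to one another.

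Fix $\kappa\in[0,1/2)$ and $\lambda\in(1,2)$, and put $L=\log n$. Define $b_1>\dots>b_d>1$ and $\phi$ by
$$b_i=b_{i+1}^\lambda,\qquad b_1/b_d=L^{3/4}n^{1/2-\kappa},\qquad \phi=b_d/b_{d-1}.$$
Both $b_d$ and $1/\phi$ grow at least like a positive power of $n$, and $\phi\ge L^{-3/4}n^{-1/2}$.

Let $z_l=l$ for $l<d$ and $z_d=-d(d-1)/2$. These numbers are distinct and nonzero, and their sum is zero. Put
$$\xi_l=(b_1,\ b_2z_l,\ \dots,\ b_dz_l^{d-1}),\qquad x_l=n\xi_l,\qquad 1\le l\le d .$$
Then
$$|x_l|=n^{1+(1/2-\kappa)/(1-\lambda^{1-d})+o(1)} .\tag{3.6}$$

Let $U$ have a spherically symmetric $C^\infty$ density that is supported in the unit ball and positive at $0$. With $e_1,\dots,e_d$ the standard basis, let $G'_n$ be the law of
$$\pm\big(Le_{d-1}+(U_1,\dots,U_{d-1},\phi U_d)\big),$$
the sign being fair and independent of $U$. For a distribution $G$, put $G^{[n]}=(1-1/L)G+G_n'/L$.

**LEMMA 3.2.** *Let $G$ have an even, compactly supported $C^\infty$ density $g$ with $g(0)>0$. Let $X_l=x_l$ for $l\le d$, and let $X_{d+1},\dots,X_n$ be independent with law $G^{[n]}$. Then*
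$$\min\{n^\kappa|\theta|:\theta\text{ minimises }Q_n\}\to\infty\quad\text{in probability}.$$

**PROOF.** *Step 1: coordinates.* To $\nu\in\mathbb R^d$ attach the polynomial $p_\nu(z)=\sum_i\nu_ib_iz^{i-1}$, so that $\langle\nu,\xi_l\rangle=p_\nu(z_l)$. Let $\pi_l(z)=\prod_{i\ne l}(z-z_i)$, and define $\mu_l$ by $p_{\mu_l}=b_d\pi_l$. Then $\mu_l$ is orthogonal to $x_i$ for $i\ne l$. Its last two coordinates are $\phi z_l$ and $1$, and the others are $O(\phi)$.

Put $h=n^{-1/2}/b_d$ and
$$\theta(y)=h\sum_{l=1}^d\frac{y_l}{\pi_l(z_l)}\,\xi_l,\qquad y\in\mathbb R^d .$$
This is a linear change of coordinates, with
$$\langle\mu_l,\theta(y)\rangle=\frac{y_l}{\sqrt n},\qquad n^\kappa\langle e_1,\theta(y)\rangle=L^{3/4}\sum_l\frac{y_l}{\pi_l(z_l)} .\tag{3.7}$$

*Step 2: the halving hyperplanes.* Let $\sqrt n\,\zeta_1$ be the sum of the signs of the last coordinates of the observations drawn from $G$. Let $\sqrt n\,\zeta_2$ be the sum of the signs $\pm$ of those drawn from $G_n'$. Then $\zeta_1=O_P(1)$, and $\sqrt L\,\zeta_2$ is asymptotically standard normal. Put
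$$a=2(1-1/L)\int_{e_d^\perp}g,\qquad y_l^*=\frac{\zeta_1+\zeta_2\operatorname{sgn}z_l}{a},\qquad S_l(u)=\sqrt n\,\big(2F_n\{\langle\mu_l,x\rangle\le u/\sqrt n\}-1\big).$$
We claim that, for each fixed $A$,
$$\sup_{|u|\le A}|S_l(u)-a(u-y_l^*)|=o_P(1/L).\tag{3.8}$$

On the support of $G_n'$ we have $\langle\mu_l,x\rangle=\pm\phi(Lz_l+O(1))$, and $\sqrt n\,\phi L\to\infty$. For large $n$, the observations from $G_n'$ therefore contribute exactly $-\zeta_2\operatorname{sgn}z_l$ to $S_l(u)$. The points $x_1,\dots,x_d$ contribute $O(n^{-1/2})$. Under $G$, the variable
$$2\cdot\mathbf 1\{\langle\mu_l,X\rangle\le u/\sqrt n\}-1+\operatorname{sgn}\langle e_d,X\rangle$$
has mean $2un^{-1/2}\big(\int_{e_d^\perp}g+O(\phi+n^{-1/2})\big)$ and second moment $O(\phi+n^{-1/2})$. Hence
$$E|S_l(u)-a(u-y_l^*)|^2=O(\phi+n^{-1/2})$$
uniformly for $|u|\le A$. Apply Chebyshev's inequality on a grid of mesh $L^{-2}$. Since $S_l$ is monotone, (3.8) follows.

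*Step 3: the subgradients.* Let $\theta=\theta(y)$ with $\max_l|y_l|\le A$, and let $w$ be a subgradient of $Q_n$ at $\theta$. All estimates in this step are uniform in $y$ and $w$. Put
$$p_J=p_{\nu_J},\qquad t_J=\langle\nu_J,\theta\rangle,\qquad \|p\|=\max_l|p(z_l)| .$$
By Lemma 3.1,
$$\langle w,\xi_l\rangle=n\sum_J|Y_J|\,p_J(z_l)\,s_J .\tag{3.9}$$
The definitions of $\theta(y)$ and $\nu_J$ give
$$|t_J|\le Ch\|p_J\|,\qquad p_J(z_i)=t_J/n\quad\text{for }i\in J,\ i\le d .\tag{3.10}$$

We have $|\theta|\le CL^{3/4}$, so $|Y_i|\le CL$ for $i>d$. For $i\le d$, the $k$th coordinate of $Y_i$ is $nb_k(z_i^{k-1}+O(1/n))$. Write $\beta_j=b_1\cdots b_j$, with $\beta_0=1$. If $I\subset\{1,\dots,d\}$ has $j$ elements, then $|Y_I|\asymp n^j\beta_j$. The lower bound here comes from the leading minor, which is asymptotically a multiple of a Vandermonde determinant.

First take $J=\{1,\dots,d\}\setminus\{k\}$. We may choose $\nu_J=\mu/|\mu|$, where
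$$\mu=\mu_k+\frac t{nb_1}e_1,\qquad t=\frac{\langle\mu_k,\theta\rangle}{1-\langle e_1,\theta\rangle/(nb_1)}=\frac{y_k+O(1/n)}{\sqrt n}.$$
Indeed $\langle\mu,x_i\rangle=t=\langle\mu,\theta\rangle$ for $i\in J$. Note that $|\mu|\to1$. For $i>d$,
$$\langle\mu,Y_i\rangle=\langle\mu_k,X_i\rangle-(y_k+O(L/n))/\sqrt n .$$
Lemma 3.1 and (3.8) therefore give $\sqrt n\,s_J=a(y_k-y_k^*)+o_P(1/L)$.

If $k=l$, then $p_J(z_l)\sim b_d\pi_l(z_l)$. The corresponding term in (3.9) is
$$\pi_l(z_l)\,\Omega_l\big(a(y_l-y_l^*)+o_P(1/L)\big),\qquad 0<\Omega_l\asymp n^dh\,\beta_{d-1}b_d^2 .$$
If $k\ne l$, then $p_J(z_l)=t_J/n=O(n^{-3/2})$, and the term is $O(\Omega_l/n)$.

Next suppose that $J$ contains exactly $j\le d-2$ of the indices $1,\dots,d$. The sum of $|Y_J|$ over such sets is at most $Cn^{d-1}L^d\beta_j$. Let $\omega_J\le1$ be the norm of the vector obtained from $\nu_J$ on multiplying its last coordinate by $\phi$.

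Since $b_d=\phi b_{d-1}\le\phi b_{j+1}$, the coefficients of $p_J$ of degree at least $j$ are bounded by $\omega_Jb_{j+1}$. The remaining coefficients are determined by interpolation at the $j$ points in (3.10). Thus $\|p_J\|\le C(\omega_Jb_{j+1}+|t_J|/n)$. By (3.10) the last term can be absorbed into the left side, so
$$\|p_J\|\le C\omega_Jb_{j+1},\qquad |t_J|\le Ch\omega_Jb_{j+1}.$$

Under $G^{[n]}$, the projection on $\nu_J$ is symmetric and has density at most $C/\omega_J$. Also $F_n-G^{[n]}$ is $O_P(n^{-1/2})$ uniformly over half-spaces, and $n^{-1/2}=hb_d\le hb_{j+1}$. Lemma 3.1 now gives $s_J=O_P(hb_{j+1})$, uniformly in $J$. These sets therefore contribute
$$O_P\big(n^dh\,L^d\beta_jb_{j+1}^2\big)$$
to (3.9). For $0\le j\le d-2$,
$$\frac{\beta_{j+1}b_{j+2}^2}{\beta_jb_{j+1}^2}=b_{j+2}^{2-\lambda}\ge b_d^{2-\lambda},$$
and the right side grows at least like a positive power of $n$. So this contribution is $o_P(\Omega_l/L)$. Altogether,
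$$\frac{\langle w,\xi_l\rangle}{\pi_l(z_l)}=\Omega_l\big(a(y_l-y_l^*)+o_P(1/L)\big).\tag{3.11}$$

*Step 4: the minimisers.* We use the convexity argument familiar from Niemiro [10] and [2]. Consider the cube $\max_l|y_l-y_l^*|\le1/L$. Since $y^*=O_P(1)$, (3.11) shows that the following holds with probability tending to one. On the face $y_l=y_l^*\pm1/L$, both one-sided partial derivatives of $Q_n(\theta(y))$ in $y_l$ have sign $\pm$.

No boundary point then minimises the function over the cube. By convexity, every global minimiser lies in the cube.

Finally, $\sum_l1/\pi_l(z_l)=0$ by Lagrange interpolation of the constant $1$, and $z_d$ is the only negative $z_l$. By (3.7), every minimiser $\theta$ satisfies
$$n^\kappa\langle e_1,\theta\rangle=-\frac{2L^{1/4}}{a\,\pi_d(z_d)}\,\sqrt L\,\zeta_2+O(L^{-1/4}).$$
The modulus of the right side tends to infinity in probability. $\square$

**PROOF OF THEOREM 2.3.** Take $\kappa=\kappa(r)$, so that $1+(1/2-\kappa)/\gamma=1/r$. We construct distributions $G_k$ and integers $n_k$ recursively. Let $G_0$ be the law of $U$, and let $n_0=d$.

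Suppose that $G_{k-1}$ satisfies the hypothesis of Lemma 3.2. For samples of size $n$, consider the event
$$E_k=\Big\{\min_{|\theta|\le kn^{-\kappa}}Q_n(\theta)>\min_\theta Q_n(\theta)\Big\}.$$
By (3.6) and Lemma 3.2 with $G=G_{k-1}$, we can choose $\lambda$ close to $2$, and then $n=n_k$ large, so that
$$\log n_k\ge2^kn_{k-1},\qquad \max_l|x_l|+1\le n_k^{1/r+1/k},$$
and $E_k$ has probability greater than $1/2$ in the setting of the lemma.

The event $E_k$ is an open set of samples. By Fatou's lemma, its probability remains greater than $1/2$ when each $x_l$ is perturbed by an independent copy of $\delta U$, for a small enough $\delta\in(0,1)$. Let $G_k''$ be the law of $\pm(x_l+\delta U)$, with the sign and $l$ chosen uniformly. Put
$$G_k=(1-1/n_k)\,G_{k-1}^{[n_k]}+G_k''/n_k .$$
This distribution again satisfies the hypothesis of Lemma 3.2.

Draw $n=n_k$ observations from $G_k$. The probability that exactly $d$ come from $G_k''$, one for each $l$ and all with the plus sign, is
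$$n(n-1)\cdots(n-d+1)\,(2dn)^{-d}(1-1/n)^{n-d}.$$
This is bounded below by a positive constant depending only on $d$. Thus $E_k$ has probability at least $c_d>0$ under $G_k$.

The total variation distance between $G_k$ and $G_{k-1}$ is at most $2/\log n_k\le2^{1-k}/n_{k-1}$. Hence $G_k$ converges to a distribution $F$, whose distance from $G_k$ is at most $2^{1-k}/n_k$. Under $F$, therefore,
$$P(E_k)\ge c_d-2^{1-k}.\tag{3.12}$$

The distribution $F$ is a mixture of $G_0$, the $G'_{n_k}$ and the $G_k''$. The weight of $G_0$ is positive, and the other weights are at most $1/\log n_k$ and $1/n_k$ respectively. Each compact set meets the supports of only finitely many components. So $F$ has an even $C^\infty$ density that is positive at $0$. For $0<s<r$,
$$E|X|^s\le1+C\sum_k(\log n_k)^{s-1}+\sum_kn_k^{s(1/r+1/k)-1}<\infty .$$

On $E_k$ we have $n_k^\kappa|\theta_{n_k}|>k$, so (3.12) shows that $n^\kappa|\theta_n|$ is not bounded in probability. The event that infinitely many $E_k$ occur has probability at least $c_d$, and it is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. This proves the almost sure assertions.

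If $\kappa>0$, then $\epsilon_k=kn_k^{-\kappa}\to0$. On $E_k$ we have $\epsilon_k^{1/\kappa}\tau_{\epsilon_k}\ge k^{1/\kappa}$, which proves the last assertion. $\square$

**PROOF OF THEOREM 2.4.** (i) Put $\eta=2\gamma-1\in[0,1)$. By (3.5),
$$E\tilde B_N^2\le E\,B_N\tilde B_N\le N^{-1}\sum_{i\le N}E\,Z_iB_N^{(i)}=(EZ_1)^2 .$$
Using (3.5) again,
$$D_N^2B_N\tilde B_N^\eta\le\Xi_0+N^{-1}\max_{i\le N}Z_i\Xi_i,$$
where
$$\Xi_0=D_N^2\tilde B_N^{1+\eta},\qquad \Xi_i=(1+D_N^{(i)})^2(B_N^{(i)})^\eta .$$
Choose $p>1$ with $p(1+\eta)<2$; then also $p\eta<1$. By Hölder's inequality, the $p$th moments of $\Xi_0$ and $\Xi_i$ are bounded uniformly in $N$. Moreover, $\Xi_i$ is independent of $Z_i$.

Let $\epsilon<1$. If $N/2<\tau_\epsilon\le N$, then (3.4) gives $\epsilon^2N\le CD_N^2B_N\tilde B_N^\eta$. By Markov's inequality, applied conditionally on $Z_i$ for the second term,
$$P(N/2<\tau_\epsilon\le N)\le C(\epsilon^2N)^{-p}+CN\,E\min\Big\{1,\Big(\frac{Z_1}{\epsilon^2N^2}\Big)^p\Big\}.$$
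Multiply by $\epsilon^2N$ and sum over those $N$ with $\epsilon^2N>y$. The numbers $\epsilon^2N$ and $\epsilon^2N^2$ then form geometric progressions, with all terms greater than $y$. Since $\tau_\epsilon<\infty$ by Theorem 2.2, we get
$$E[\epsilon^2\tau_\epsilon;\ \epsilon^2\tau_\epsilon>y]\le Cy^{1-p}+CE\big[Z_1\min\{1,(Z_1/y)^{p-1}\}\big].$$
The right side does not depend on $\epsilon$ and tends to zero as $y\to\infty$.

(ii) By (i), $E\tau_\epsilon\le C\epsilon^{-2}$ for $\epsilon<1$. Hence, for $A,\delta>0$ and $t>\delta^2$,
$$P\Big(\sqrt t\sup_{n\ge At}|\theta_n|>\delta\Big)\le\frac C{A\delta^2}.\tag{3.13}$$
Fix $A>1$ and let $t\to\infty$. The estimates that follow are uniform for $t\le n\le At$.

We use the sequential Donsker theorem [17, Theorem 2.12.1]. It says that the processes
$$(u,S)\mapsto t^{-1/2}\sum_{i\le ut}\big(\mathbf 1_S(X_i)-F(S)\big),$$
indexed by $u\in[0,A]$ and half-spaces $S$, are uniformly bounded in probability and asymptotically equicontinuous for the distance $|u-u'|+F(S\triangle S')$.

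Apply Lemma 3.1 to the zero subgradient at $\theta=\theta_n$, and put $\bar s_n(\nu)=n^{-1}\sum_{i\le n}\operatorname{sgn}\langle\nu,X_i\rangle$. By (3.13), $\theta_n=O_P(t^{-1/2})$. Conditions (I) and (III) and the equicontinuity then give, uniformly in $J$,
$$s_J=2f(\nu_J,0)\langle\nu_J,\theta_n\rangle-\bar s_n(\nu_J)+o_P(t^{-1/2}).\tag{3.14}$$

Define finite measures on the unit sphere, with opposite points identified, by
$$\int\varphi\,d\Lambda_n=\binom n{d-1}^{-1}\sum_J|Y_J|\varphi(\nu_J),\qquad \int\varphi\,d\Lambda=E\big[|R|\varphi(R/|R|)\big].$$
If $\varphi$ is Lipschitz, so is its homogeneous extension $x\mapsto|x|\varphi(x/|x|)$. Moreover,
$$|Y_J-X_J|\le|\theta_n|\sum_{i\in J}|X_{J\setminus\{i\}}|,$$
and $\theta_n\to0$ almost surely. The strong law for $U$-statistics with integrable kernels [14, Section 5.4] therefore shows that $\Lambda_n\to\Lambda$ weakly, almost surely.

By (III), hyperplanes through $0$ are $F$-null. So the functions $\sqrt t\,\bar s_n(\nu)$ are uniformly bounded in probability and asymptotically equicontinuous in $\nu$. Approximating them by means of a finite partition of unity, we obtain
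$$\int\nu\,\bar s_n(\nu)\,d\Lambda_n=\int\nu\,\bar s_n(\nu)\,d\Lambda+o_P(t^{-1/2})=\frac1n\sum_{i\le n}\psi(X_i)+o_P(t^{-1/2}).$$
Substituting (3.14) into $\sum_J|Y_J|s_J\nu_J=0$ now yields
$$\theta_n=\frac1n\sum_{i\le n}H^{-1}\psi(X_i)+o_P(t^{-1/2}).$$

By Donsker's theorem, $\sqrt t\max_{t\le n\le At}|\theta_n|$ converges in distribution to $\sup_{1\le u\le A}|\Gamma^{1/2}W(u)|/u$. Let $A\to\infty$ and use (3.13) and time inversion. This shows that $\sqrt t\sup_{n\ge t}|\theta_n|$ converges in distribution to $\sup_{0\le u\le1}|\Gamma^{1/2}W(u)|$.

For $y>0$ and $t=y/\epsilon^2$, the event $\{\epsilon^2\tau_\epsilon\ge y\}$ equals $\{t\sup_{n\ge t}|\theta_n|^2>y\}$. This proves the limit law, and (i) gives the convergence of the expectations. $\square$
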